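\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Enc}{Enc}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The computational limit of imbalanced clustering]{Circular Ring-LWE, dimension reduction and the computational limit of imbalanced clustering}
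\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ observations from a mixture of two spherical Gaussians in $\R^p$, of which about $m$ belong to the smaller cluster. When the squared separation is a large multiple of $\log n$, exhaustive search recovers the clusters for $m\ge p$, while PCA does so for $m\ge\sqrt{np}$. Kernelised covariance matrices were recently proposed as a replacement for PCA on imbalanced data. This raises the question of whether any efficient method can close the gap.

We show that none can, assuming the subexponential circular security of Ring-LWE, the type of assumption used in fully homomorphic encryption. For $m\le n^{-\eta}\sqrt{np}$ and squared separations up to a power of $\log n$ larger than one, the mixture is computationally indistinguishable from a single Gaussian. No efficient projection to bounded dimension keeps the centres apart, and no efficient clustering beats random guessing in worst-cluster error. Up to factors $n^{o(1)}$, a cluster of weight $w$ therefore needs $p/w^2$ observations in polynomial time, although $p/w$ suffice statistically. The reduction creates rare points from ciphertexts whose error vanishes on a subring. It reaches the PCA threshold by drawing the centres from a posterior distribution under encryption.
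\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Rare clusters in the Gaussian mixture model}
In the isotropic Gaussian mixture model one observes
\begin{equation}\label{eq:model}
X_i=\theta^*_{z_i^*}+\varepsilon_i,\qquad \varepsilon_i\sim\cN(0,I_p),\qquad i\in[n],
\end{equation}
and tries to recover the labels $z^*$. For a bounded number of clusters of similar sizes, spectral methods are known to perform very well \cite{VW,LZZ,ZZ}. The picture changes when one cluster holds nearly all the data, as with rare cell types or fraudulent transactions.

Take two clusters whose centres are at distance $\Delta$, the smaller having $m\ll n$ points. Dong, Ghosh, Mukherjee and Talukdar \cite{DGMT} replace the sample covariance by a kernelised covariance matrix that keeps only distant pairs. For $m\gtrsim p$ their method works once $\Delta\gtrsim p^{1/4}$, up to logarithms, with almost no dependence on the size of the dominant cluster. They also explain why their kernel carries no information below that scale.

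Much less separation is needed statistically. If $m\ge p$ and $\Delta^2\ge C\log n$, a search over subsets recovers every label. At such separations PCA finds the direction between the centres when $m\ge\sqrt{np}$. In terms of the weight $w=m/n$, the two requirements are
\[
n\ge p/w\qquad\text{and}\qquad n\ge p/w^2 .
\]
We ask whether a better kernel, or any other efficient procedure, can remove the extra factor $1/w$.

\subsection{Earlier evidence for computational barriers}
Evidence for hardness in mixture models is of three kinds. The first concerns restricted algorithms. It includes predictions from statistical physics \cite{Les} and lower bounds for low-degree polynomials \cite{EGV,CV1,CV2}, mostly for many balanced clusters.

The second consists of reductions from planted clique and its variants \cite{BR,MW}. The closest of these to our setting is due to Brennan and Bresler \cite{BB}, who treat imbalanced sparse Gaussian mixtures starting from strengthened planted clique conjectures. Such conjectures already assert that a small planted group is hard to find.

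The third starts from lattice cryptography. Bruna, Regev, Song and Tang \cite{BRST} and Gupte, Vafa and Vaikuntanathan \cite{GVV} prove hardness of learning Gaussian mixtures in this way, without any circularity assumption. Their mixtures have a growing number of components, each very thin in a hidden direction. We know of no result in the literature that derives a statistical-computational gap for a bounded number of spherical components from a lattice assumption.

\subsection{Contribution}
We prove such a gap for two spherical components, under circular Ring-LWE, and we determine its size. For every dimension $n^\eta\le p\le n$, hardness holds up to $m=n^{-\eta}\sqrt{np}$, where $\eta>0$ is arbitrary. Thus the PCA threshold is the computational threshold on the polynomial scale. The conclusion covers detection, dimension reduction and the worst-cluster error considered in \cite{DGMT}.

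The separations covered are $\Delta^2\le\log^{1+c}n$, where $c\in(0,1)$ depends on the strength of the assumption. This range includes the point at which exact recovery becomes statistically possible. We do not prove hardness at polynomial separations such as $p^{1/4-\eta}$.

\section{Setup and background}

\subsection{Notation}
We write $\lambda:=\log n$, and all limits are taken as $n\to\infty$. The letter $C$ denotes a positive absolute constant that may change between lines. The symbol $\norm{\cdot}_1$ denotes the total variation norm of a finite signed measure. For a function $F$ on $\R^K$, the expression $\E F$ refers to a standard Gaussian argument $t=(t_1,\dots,t_K)$. Norms of polynomials are norms of their coefficient vectors, with residues lifted to integers of least absolute value.

\subsection{The imbalanced model and the error metric}

\begin{definition}[Centred two-cluster model]\label{def:model}
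Let $1\le m\le n/4$, $w:=m/n$ and $\Delta>0$. Draw $u^*$ uniformly from $S^{p-1}$ and put
\[
\theta_1^*:=-w\Delta u^*,\qquad \theta_2^*:=(1-w)\Delta u^*.
\]
Draw independent labels $z_i^*\in\{1,2\}$ with $\Pb(z_i^*=2)=w$, and let $X=[X_1,\dots,X_n]$ follow \eqref{eq:model}. The \emph{augmented sample} consists of $X$ and two further independent points $X_1',X_2'\sim\cN(\theta_2^*,I_p)$.
\end{definition}

Let $B_a:=\{i:z_i^*=a\}$ and $n_a:=|B_a|$. Assigning every point to one cluster already has average error about $w$. As in \cite{DGMT}, we therefore use the worst-cluster error
\[
\ell_\infty(\hat z,z^*):=\min_{\pi\in\mathfrak S_2}\max_{a\in\{1,2\}}\frac1{n_a}\sum_{i\in B_a}\mathbf 1\{\pi(\hat z_i)\ne a\}.
\]
Random guessing has $\ell_\infty\to1/2$ when $m\to\infty$.

\subsection{The hardness assumption}
Let $N$ be a power of two, $R_Q:=\Z_Q[T]/(T^N+1)$ and $\kappa:=\lceil\log_2Q\rceil$. The secret $s$ is uniform in $R_Q$ and is described by the $N\kappa$ binary digits of its coefficients. An encryption of $f\in R_Q$ is
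\[
\Enc_s(f):=(a,\ as+f+e).
\]
Here $a$ is uniform in $R_Q$, and the coefficients of $e$ are independent discrete Gaussians of width $\sqrt N$ conditioned on $[-N,N]$. The \emph{evaluation key} consists of
\[
\Enc_s(2^i\beta)\quad\text{and}\quad\Enc_s(-2^i\beta s),\qquad 0\le i<\kappa,\quad\beta\text{ a digit of }s.
\]
These are the Gentry--Sahai--Waters encryptions \cite{GSW} of the digits of $s$. A \emph{real challenge} is the evaluation key followed by any number of independent encryptions of zero. A \emph{uniform challenge} is a list of the same length of independent uniform pairs.

\begin{assumption}[Subexponential circular Ring-LWE]\label{ass}
There are constants $\gamma\in(0,1/2)$ and $\delta\in(1/2,1)$ with the following property. Let $Q\in[N^{10},2^{N^\gamma}]$ be a product of distinct primes congruent to $1$ modulo $2N$. Then circuits of size $2^{N^\delta}$ distinguish real from uniform challenges with advantage $o(1)$ as $N\to\infty$, uniformly in $Q$.
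\end{assumption}

\begin{remark}
Without the evaluation key this is the Ring-LWE problem of \cite{LPR}. Publishing an encryption of the secret is the step that makes Gentry's bootstrapping \cite{Gen} possible; see \cite{HLL,MV} for formulations and discussion of circular assumptions. No reduction from worst-case lattice problems is known for the circular version. The best known attacks make no special use of the key and take time $2^{N^{1-\gamma+o(1)}}$ at the largest modulus. Hence every pair with $\gamma+\delta<1$ is consistent with present knowledge. Our proofs use nothing about the laws of $s$ and $e$ except $\norm e_\infty\le N$.
\end{remark}

From now on we fix $\eta\in(0,1)$, $c\in(0,2\gamma)$ and $c'\in(0,2\delta-1)$. The \emph{hard regime} is
\begin{equation}\label{eq:regime}
n^\eta\le p\le n,\qquad 1\le m\le n^{-\eta}\sqrt{np},\qquad \Delta^2\le\log^{1+c}n .
\end{equation}
It implies $w\le n^{-\eta}$. A procedure is \emph{efficient} if it is a randomised circuit of size $\exp(O(\log^{1+c'}n))$ that reads the data to $n$ binary places. This includes polynomial-time algorithms. We describe our own computations with real numbers. Carrying them out with polynomially many digits changes the law of the rounded output by $o(1)$.

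\section{Key ingredients and approach}\label{sec:approach}

We construct a map that sends a uniform challenge to pure noise and a real challenge to the augmented sample.

\subsection{Slots and hidden blocks}
Choose $\alpha\in(0,1/4)$ so small that
\begin{equation}\label{eq:alpha}
c+2\alpha<\gamma(2-3\alpha),\qquad 1+c'<\delta(2-3\alpha).
\end{equation}
Let $r\in[\lambda^{1-\alpha},2\lambda^{1-\alpha})$ and $d\in[\lambda^{1-2\alpha},2\lambda^{1-2\alpha})$ be powers of two, and set $N:=rd$ and $q:=\exp(\lambda^\alpha)$. Let $Q$ be a product of $\lceil\lambda^{c+\alpha}\rceil$ distinct primes in $[q,2q]$, each congruent to $1$ modulo $2N$. They exist for large $n$ by the Siegel--Walfisz theorem, since $N$ is bounded by a power of $\log q$. By \eqref{eq:alpha}, $Q$ is allowed in Assumption~\ref{ass} and $Q=n^{o(1)}$. Also $2^{-N}$ is smaller than every fixed power of $1/n$.

A \emph{slot} is a pair $j=(q_j,\omega_j)$, where $q_j$ is a prime factor of $Q$ and $\omega_j\in\F_{q_j}$ is a root of $T^r+1$. This is the decomposition used for packing in homomorphic encryption \cite{SV}. The number of slots is
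\[
K=r\lceil\lambda^{c+\alpha}\rceil\in[\lambda^{1+c},\lambda^2].
\]
Each slot gives a ring homomorphism
\[
R_Q\to V_j:=\F_{q_j}[T]/(T^d-\omega_j),\qquad f\mapsto f^{(j)},\qquad |V_j|\le(2q)^d=n^{o(1)}.
\]
Write $[v]$ for the constant coefficient of $v\in V_j$. Then
\[
[f^{(j)}]=\bar f(\omega_j),\qquad\text{where }\ \bar f(T):=\sum_{i<r}f_{id}T^i .
\]
By the Chinese remainder theorem, these $K$ values can be prescribed arbitrarily.

Put $p_0:=\lfloor p/(K(2q)^d)\rfloor=pn^{-o(1)}$. Choose disjoint blocks $C_{j,v}\subset[p]$ of size $p_0$, one for each slot $j$ and each $v\in V_j$. The $K$ blocks $C_{j,s^{(j)}}$ are the \emph{hidden blocks}. The centres will be supported on them. Their direction is described by an element $u=(u_j)_j$ of
\[
\mathbb S:=(S^{p_0-1})^K .
\]
For a data point $x$ with restrictions $x_j$ to the hidden blocks, set $t(u,x):=(\ip{u_j,x_j})_j\in\R^K$. Define
\[
\mu_1:=-\frac{w\Delta}{\sqrt K},\qquad \mu_2:=\frac{(1-w)\Delta}{\sqrt K},\qquad
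\Lambda_a(t):=\prod_{j}e^{\mu_at_j-\mu_a^2/2},\qquad g(t_j):=e^{\mu_2t_j-\mu_2^2/2}.
\]
Then $|\mu_1|\le w$ and $0\le\mu_2\le1$. If $u^*=u/\sqrt K$, the density of $\cN(\theta_a^*,I_p)$ with respect to $\cN(0,I_p)$ is $\Lambda_a(t(u,x))$.

\subsection{Queries about the secret}
The evaluation key allows us to compute on $s$ without knowing it. Given a circuit $\Phi$, Lemma~\ref{lem:query} produces a pair
\[
(a,b)=(a,\ as+\Phi(s)+e)
\]
in which the law of $(a,e)$ does not depend on $\Phi$, up to a negligible error. To \emph{query} $\Phi$ means to run that procedure and then add independent variables $\xi_i+\xi_i'$ to the coefficients $b_{id}$, $0\le i<r$. Here $\xi_i+N\sim\mathrm{Bin}(2N,1/2)$, and $\xi_i'$ is uniform on the integers in $[-2N^8,2N^8]$.

Below, $e$ denotes the total error of a query and $\nu$ denotes the law of $\bar e\in\Z^r$. This law depends on the key, but its atom at zero does not:
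\[
\nu(0)=\nu_0:=(4N^8+1)^{-r}=n^{-o(1)}.
\]
We put $M:=\nu_0/(2w)\ge n^{\eta-o(1)}$.

\subsection{Creating rare points}
The next algorithm offers a list of Gaussian vectors for each block. Under encryption, it selects entries that look shifted along $u$. The selection rule is the likelihood encoder of channel simulation \cite{Cuff}.

\begin{algorithm}[One attempt]\label{alg:attempt}
The input is a circuit that computes $u\in\mathbb S$ from $s$. The output is a point of $\R^p$.
\begin{enumerate}
\item Draw independent $G_{j,v,y}\sim\cN(0,I_{p_0})$ for all slots $j$, all $v\in V_j$ and all $y\in\F_{q_j}$.
\item Build the following circuit $\Phi$, with these vectors and fresh coins wired in. It computes
\[
g_{j,y}:=g(\ip{u_j,G_{j,s^{(j)},y}}),\qquad \bar g_j:=\frac1{q_j}\sum_yg_{j,y},\qquad W:=\prod_j\bar g_j ,
\]
and \emph{accepts} with probability $\min\{1,W/M\}$. It then draws independent $Y_j\in\F_{q_j}$, with probabilities proportional to $g_{j,y}$ if it accepted and uniformly otherwise. Its output satisfies $[\Phi(s)^{(j)}]=Y_j$ for every $j$.
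\item Query $\Phi$ and receive $(a,b)$.
\item Fill block $C_{j,v}$ with $G_{j,v,y}$, where $y=[b^{(j)}-a^{(j)}v]$. Fill the remaining coordinates with independent standard Gaussians.
\end{enumerate}
\end{algorithm}

On the $j$th hidden block, the index read in step (4) is $Y_j+\bar e(\omega_j)$. For the analysis, we give the output the label $2$ if $\Phi$ accepted and $\bar e=0$, and the label $1$ otherwise.

\subsection{Cancelling the residue}
For an integer polynomial $f$ of degree less than $r$, let $Z(f):=\{j:f(\omega_j)=0\text{ in }\F_{q_j}\}$. Lemma~\ref{lem:attempt} shows that, up to a negligible error, outputs labelled $2$ have sub-density $2w\Lambda_2$ and outputs labelled $1$ have sub-density
\begin{equation}\label{eq:h}
h_\nu(t):=1-\frac1M\prod_j\Bigl(1-\frac1{q_j}+\frac{g(t_j)}{q_j}\Bigr)+\frac1M\sum_{f\ne0}\nu(f)\prod_{j\in Z(f)}g(t_j).
\end{equation}
The second law is not Gaussian. Its deviation has size about $w$, and so cannot be ignored over $n$ points once $m\gg\sqrt n$. We cancel it by mixing in points of density $1+F_\nu$, where
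\begin{equation}\label{eq:Fnu}
F_\nu:=2(1-w)\Lambda_1-1-h_\nu .
\end{equation}
These points are generated as pure noise. The direction $u$ is chosen afterwards, in such a way that they acquire the required density conditionally on $u$.

We work with a truncated and estimated version of $F_\nu$. Fix a piecewise polynomial $C^3$ function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For an empirical version $\hat\nu$ of $\nu$, set
\begin{equation}\label{eq:F}
\Gamma(t):=\prod_j\Bigl(1+\frac2q\cosh t_j\Bigr),\qquad F:=\chi(n^{-\eta/4}\Gamma)\,F_{\hat\nu}.
\end{equation}

\begin{algorithm}[The reduction]\label{alg:reduction}
The input is a challenge. The output is $(X_1',X_2',X_1,\dots,X_n)$.
\begin{enumerate}
\item Query the zero circuit $n^7$ times.
\item Put each $i\in[n]$ in a set $I$ independently with probability $1/2$. Draw $X_1',X_2'$ and $(X_i)_{i\in I}$ independently from $\cN(0,I_p)$.
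\item Build the following circuit, with the results of steps (1) and (2) and its own coins wired in. From $s$ it decrypts the errors in step (1), forms the empirical law $\hat\nu$ of $\bar e$, and forms $F$. It then runs the sampler of Lemma~\ref{lem:posterior} for the density on $\mathbb S$ proportional to
\begin{equation}\label{eq:L}
\cL(u):=\prod_{i=1}^2\Lambda_2(t(u,X_i'))\prod_{i\in I}\bigl(1+F(t(u,X_i))\bigr).
\end{equation}
\item For each $i\notin I$, obtain $X_i$ from Algorithm~\ref{alg:attempt}, always with the circuit of step (3).
\item Apply one Haar distributed orthogonal matrix to all $n+2$ points.
\end{enumerate}
\end{algorithm}

\section{Main results}

\subsection{Detection}
Our first theorem uses no hardness assumption.

\begin{theorem}[Reduction]\label{thm:reduction}
In the regime \eqref{eq:regime}, Algorithm~\ref{alg:reduction} runs in time polynomial in $n$. On a uniform challenge it returns $n+2$ independent $\cN(0,I_p)$ vectors. On a real challenge its output is within total variation distance $o(1)$ of the augmented sample of Definition~\ref{def:model}.
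\end{theorem}

\begin{theorem}[Hardness up to the PCA threshold]\label{thm:detect}
Under Assumption~\ref{ass}, in the regime \eqref{eq:regime}, every efficient test distinguishes the augmented sample from $n+2$ independent $\cN(0,I_p)$ vectors with advantage $o(1)$.
\end{theorem}

The rare cluster thus stays undetectable even when two of its members are pointed out. Those two points let us pass from testing to estimation.

\subsection{Dimension reduction}

\begin{theorem}[No efficient projection separates the centres]\label{thm:dim}
Under Assumption~\ref{ass}, in the regime \eqref{eq:regime}, let $\hat U$ be a matrix with a fixed number of orthonormal columns, computed efficiently from $X$. Then
\[
\norm{\hat U^\top(\theta_2^*-\theta_1^*)}_2\to0\quad\text{in probability}.
\]
In particular, if $\Delta\ge1$, every efficient unit vector estimator $\hat u$ satisfies $\norm{\hat u\hat u^\top-u^*u^{*\top}}_\op\to1$ in probability.
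\end{theorem}

This applies to the leading eigenvectors of a kernelised covariance matrix, for every efficiently computable kernel, including kernels chosen from the data.

\subsection{Clustering accuracy}

\begin{theorem}[No efficient clustering beats random guessing]\label{thm:cluster}
Under Assumption~\ref{ass}, in the regime \eqref{eq:regime} with $m\to\infty$, every $\hat z\in\{1,2\}^n$ computed efficiently from $X$ satisfies
\[
\ell_\infty(\hat z,z^*)\ge\tfrac12-o(1)\quad\text{with probability }1-o(1).
\]
\end{theorem}

For comparison, we record two upper bounds, both obtained by standard arguments.

\begin{proposition}[Exhaustive search and classical PCA]\label{prop:upper}
In the model of Definition~\ref{def:model}, let $n^\eta\le p\le n$ and $\Delta^2\ge C\log n$ for a sufficiently large $C$.
\begin{enumerate}
\item[(i)] If $m\ge p$, exhaustive search attains $\ell_\infty=0$ with probability $1-o(1)$.
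\item[(ii)] If $m\ge\sqrt{np}$, a polynomial-time procedure based on PCA does the same.
\end{enumerate}
\end{proposition}

\begin{remark}
Let $C\log n\le\Delta^2\le\log^{1+c}n$. Throughout the range
\[
p\le m\le n^{-\eta}\sqrt{np},
\]
every label can be recovered, yet no efficient method does better than chance. The exponent of the upper endpoint is sharp by Proposition~\ref{prop:upper}(ii). The example $m\asymp p\asymp n^{1/2}$ of \cite{DGMT} is well below that endpoint, since there $\sqrt{np}\asymp n^{3/4}$. As $n_2\in[m/2,2m]$ with high probability, Theorem~\ref{thm:cluster} also excludes guarantees that hold uniformly over fixed configurations of those sizes.
\end{remark}

\begin{remark}
The restriction on $\Delta$ comes from the method. We need both $\bar e$ and $s^{(j)}$ to take at most polynomially many values, which forces $N=rd\lesssim\log^2n$. If Assumption~\ref{ass} holds whenever $\gamma+\delta<1$, the theorems cover $\Delta^2\le\log^{2-\epsilon}n$ for every $\epsilon>0$.
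\end{remark}

\section{Proof overview}

\subsection{Errors that do not depend on the query}
The circuits in Algorithm~\ref{alg:attempt} contain the Gaussian lists, so the error of an ordinary homomorphic evaluation could depend on those lists. Appendix~\ref{app:query} removes this dependence. That step assembles known tools. Circular security together with homomorphic evaluation gives security for messages that depend on the key \cite{BHHI}. We evaluate by table lookups as in \cite{CGGI}, and rerandomise by the iteration of Ducas and Stehl\'e \cite{DS}.

\subsection{A nonzero error vanishes in few slots}
When $\bar e=0$, all hidden blocks read their selected entries, and an accepted attempt gives a shifted Gaussian. When $\bar e\ne0$, only the slots in $Z(\bar e)$ do so. The norm inequality behind number field codes \cite{Gur} gives $\prod_{j\in Z(\bar e)}q_j=n^{o(1)}$. For this reason the residue $h_\nu-1$ is of order $wn^{o(1)}$ on typical points, although $w\Lambda_2$ may be superpolynomially large on the rare cluster. See Appendices~\ref{app:attempt} and~\ref{app:F}.

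\subsection{Choosing the direction after the data}
Because the mixture is centred, $F$ has almost no constant or linear Hermite component. Two independent directions have overlaps of order $p_0^{-1/2}$. The second moment of the averaged likelihood is therefore governed by
\[
\frac{nw^2}{p}=\frac{m^2}{np},
\]
which is where the PCA threshold enters. Below it, drawing noise and then a posterior direction is equivalent to drawing the direction first. This exchange is the planting argument of \cite{AC}.

The posterior must also be sampled by a small circuit. The same ratio controls the Hessian of the log-likelihood, so the posterior is close to the image of a strongly log-concave law. Curvature is used similarly for spherical spin glasses at high temperature \cite{GJ}. Both facts are proved in Appendix~\ref{app:posterior}, and Appendix~\ref{app:main} completes the argument.

\appendix

\section{Answering queries}\label{app:query}

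In Appendices~\ref{app:query}--\ref{app:main} we assume \eqref{eq:regime} and take $n$ large.

\begin{lemma}[Evaluation with a fixed error law]\label{lem:query}
There is a randomised procedure that takes a challenge and a Boolean circuit $\Phi$ from the digits of $s$ to $R_Q$, and returns a pair in $R_Q^2$ in time $(1+|\Phi|)Q^{O(1)}$. Each call uses fresh pairs from the challenge.
\begin{enumerate}
\item[(i)] On a uniform challenge, the answer is uniform and independent of $\Phi$ and of all earlier data.
\item[(ii)] On a real challenge, fix $s$ and the evaluation key. There is a law of pairs $(a,e)$, with $\norm e_\infty\le N^8$, such that for every $\Phi$ the answer is within total variation distance $N^22^{-N}$ of $(a,as+\Phi(s)+e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe the procedure on a real challenge. Call $b-as$ the \emph{phase} of $(a,b)$. Errors are measured in $\norm\cdot_\infty$, and we use $\kappa\le N$.

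\emph{Selection.} Let $\beta$ be a digit of $s$. Given $(a,b)$, write $a=\sum_i2^ia_i$ and $b=\sum_i2^ib_i$, where $a_i,b_i$ have coefficients in $\{0,1\}$. The combination of key elements
\[
\sum_i\bigl(b_i\Enc_s(2^i\beta)+a_i\Enc_s(-2^i\beta s)\bigr)
\]
has phase $\beta(b-as)$, up to an error of at most $2\kappa N^2\le2N^3$. Apply this to a difference of pairs $\mathbf c_1-\mathbf c_0$ and add $\mathbf c_0$. The result $\mathrm{sel}_\beta(\mathbf c_0,\mathbf c_1)$ has the phase of $\mathbf c_\beta$, up to $2N^3$.

\emph{Lookup.} Let $\beta_1,\dots,\beta_{N\kappa}$ be the digits of $s$. For any two pairs, the constant coefficients of their phases form a vector $y_0+\sum_k\beta_ky_k\in\Z_Q^2$ with known $y_k$. Given a table $\phi:\Z_Q^2\to R_Q$, define for all $y\in\Z_Q^2$
\[
\mathbf d_{N\kappa}(y):=(0,\phi(y)),\qquad \mathbf d_{k-1}(y):=\mathrm{sel}_{\beta_k}\bigl(\mathbf d_k(y),\mathbf d_k(y+y_k)\bigr).
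\]
By downward induction, $\mathbf d_0(y_0)$ has phase $\phi(y_0+\sum_k\beta_ky_k)$, up to an error of at most $B:=2N^5$.

Say that a pair \emph{encodes} a bit $\beta$ if its phase is $\lfloor Q/2\rfloor\beta$ up to an error less than $Q/8$. The bit is then determined by the constant coefficient of the phase. From encodings of two bits, one lookup thus gives a pair whose phase is any prescribed function of those bits, with error at most $B$. A selection gives an encoding of each digit of $s$. We can therefore evaluate any Boolean circuit gate by gate.

\emph{Rerandomisation.} Take an encoding of $\beta$ with error at most $B$. Add a fresh encryption of zero. Add to its second component a polynomial with independent uniform integer coefficients in $[-2NB,2NB]$. The error is still less than $Q/8$, so a lookup returns an encoding of $\beta$ with error at most $B$.

This defines a Markov kernel on such encodings. Just before the lookup, the first component is uniform and independent of the phase. For two starting points, the laws of the phase are at total variation distance at most $N\cdot2B/(4NB+1)<1/2$. After $N$ iterations, the law is thus within $2^{-N}$ of the law obtained by starting at $(0,\lfloor Q/2\rfloor\beta)$.

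\emph{The procedure.} Draw a uniform $f\in R_Q$. Compute encodings of the $N\kappa$ digits of $f':=\Phi(s)+f$, and rerandomise each one $N$ times. By a lookup, convert the encoding of each digit $\beta$ into a pair with phase $2^iT^k\beta$, according to the position of the digit. Sum these pairs, subtract $(0,f)$ and add one fresh encryption of zero.

The result is $(a,as+\Phi(s)+e)$ with $\norm e_\infty\le N\kappa B+N\le N^8$. Given $f$, the law of $(a,e)$ is within $N\kappa2^{-N}$ of a law that depends only on $f'$. Since $f'$ is uniform for every $\Phi$, this proves (ii). On a uniform challenge the last pair added is uniform, which proves (i).
\end{proof}

Algorithm~\ref{alg:reduction} makes at most $n^7+n$ queries. At a total cost of $o(1)$ in total variation, we may assume from now on that, given $s$ and the key, the pairs $(a,e)$ are independent, have a common law, and are independent of the circuits queried.

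\section{The law of one attempt}\label{app:attempt}

\begin{lemma}[Zeros of the error]\label{lem:zeros}
The law $\nu$ is supported on $n^{o(1)}$ points and has the following properties.
\begin{enumerate}
\item[(i)] $\nu(0)=\nu_0$.
\item[(ii)] If $f\ne0$ is in its support, then $\prod_{j\in Z(f)}q_j\le A:=(4N^8\sqrt r)^r=n^{o(1)}$.
\item[(iii)] For every slot $j$, $\ |\nu\{f:j\in Z(f)\}-1/q_j|\le e^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before $\xi_i'$ is added, each coefficient of $\bar e$ has absolute value at most $N^8+N\le2N^8$. Exactly one value of $\xi_i'$ cancels it, which gives (i). Also $\norm{\bar e}_\infty\le4N^8$. As $r\log N=o(\lambda)$, both $A$ and the size of the support are $n^{o(1)}$.

Let $f$ be any nonzero element of $\mathcal O:=\Z[T]/(T^r+1)$. Since $T^r+1$ is irreducible, multiplication by $f$ is injective. Its matrix has columns of length $\norm f_2$, so Hadamard's inequality bounds the index of $f\mathcal O$ by $\norm f_2^r$. Evaluation maps $\mathcal O$ onto $\prod_{j\in Z(f)}\F_{q_j}$ and vanishes on $f\mathcal O$. Therefore
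\begin{equation}\label{eq:norm}
\prod_{j\in Z(f)}q_j\le\norm f_2^r ,
\end{equation}
and (ii) follows.

For (iii), fix $k\in\F_{q_j}\setminus\{0\}$. Let $f$ have coefficients $f_i\equiv k\omega_j^i$ with $|f_i|<q_j/2$. If $\omega\ne\omega_j^{-1}$ is a root of $T^r+1$ in $\F_{q_j}$, then $f(\omega)=k\sum_{i<r}(\omega_j\omega)^i=0$. By \eqref{eq:norm}, $\norm f_2\ge q_j^{1-1/r}\ge q_j/2$. Using the binomial variables $\xi_i$ and the bound $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, we get
\[
\bigl|\E e^{2\pi\mathrm i\,k\bar e(\omega_j)/q_j}\bigr|\le\prod_{i<r}\cos^{2N}(\pi f_i/q_j)\le e^{-N\pi^2\norm f_2^2/q_j^2}\le e^{-N}.
\]
Fourier inversion on $\F_{q_j}$ finishes the proof.
\end{proof}

\begin{lemma}[Output of Algorithm~\ref{alg:attempt}]\label{lem:attempt}
Fix $s$, the key and $u$. The joint law of the label and the output $x$ is within $n^{-3}$, in $\norm\cdot_1$, of the measure whose densities with respect to $\cN(0,I_p)$ are
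\[
h_\nu(t(u,x))\ \text{ for label }1,\qquad 2w\Lambda_2(t(u,x))\ \text{ for label }2 .
\]
\end{lemma}

\begin{proof}
The lists of the blocks that are not hidden are independent of the hidden lists, of the coins of $\Phi$ and of $(a,e)$. They are therefore independent of $(a,b)$. So the coordinates outside the hidden blocks are standard Gaussian and independent of the rest.

Replace the acceptance probability by $W/M$ and the rejection probability by $1-W/M$. This gives a signed measure at distance at most $2\E(W/M-1)_+$ from the true law. Fix an integer $k\ge1$ and expand $\bar g_j^k$ as an average over $k$-tuples of indices. A tuple of distinct indices contributes $1$ in expectation. The other tuples form a fraction at most $k^2/q$, and each contributes at most $\E g^k\le e^{k^2}$ by H\"older's inequality. Since $K/q\to0$, we have $\E W^k\le2$. Thus
\[
2\E(W/M-1)_+\le4M^{-k}\le n^{-3}
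\]
for a large enough constant $k$.

We now compute the signed measure. On the event that $\Phi$ accepts and $Y=y$, the hidden lists have density $M^{-1}\prod_j(g_{j,y_j}/q_j)$. This tilts the selected entry of each list by $g$ and leaves all other entries standard. The entry read in slot $j$ is the selected one exactly when $j\in Z(\bar e)$. Summing over $y$, acceptance with $\bar e=f$ contributes
\[
\frac{\nu(f)}M\prod_{j\in Z(f)}g(t_j).
\]
For $f=0$ this equals $2w\Lambda_2$. The terms with $f\ne0$ give the last sum in \eqref{eq:h}.

On rejection, the indices read are uniform and independent of the lists. Given the entries read, the conditional expectation of $W$ is $\prod_j(1-1/q_j+g(t_j)/q_j)$. Hence rejection contributes the first two terms of \eqref{eq:h}.
\end{proof}

\section{Bounds on the correction}\label{app:F}

Set $\tau:=wn^{\eta/2}$. By \eqref{eq:regime},
\begin{equation}\label{eq:tau}
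\tau\le n^{-\eta/2},\qquad n\tau^2\le pn^{-\eta}=p_0n^{-\eta+o(1)},\qquad p_0\ge n^{\eta-o(1)}.
\end{equation}

\begin{lemma}\label{lem:F}
Let $\hat\nu$ be a probability measure on the support of $\nu$ with $\norm{\hat\nu-\nu}_1\le n^{-3}$. The function $F$ of \eqref{eq:F} has the following properties.
\begin{enumerate}
\item[(i)] $F$ and its partial derivatives of order at most three are bounded in absolute value by $\tau$.
\item[(ii)] $\E|F-F_\nu|\le Cn^{-3}$.
\item[(iii)] $|\E F|\le n^{-2}$, and $|\E[t_jF]|\le n^{-2}$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\partial$ denote any partial derivative of order between zero and three. We have $g(t_j)\le2\cosh t_j$ and $g'=\mu_2g$ with $\mu_2\le1$. By Lemma~\ref{lem:zeros}(ii), every $f\ne0$ in the support satisfies
\[
\prod_{j\in Z(f)}g(t_j)\le A\prod_{j\in Z(f)}\frac{g(t_j)}{q_j}\le A\,\Gamma(t).
\]
Consequently
\begin{equation}\label{eq:major}
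|\partial(h_{\hat\nu}-1)|\le\frac{1+A}M\,\Gamma=wn^{o(1)}\Gamma,\qquad |\partial\Gamma|\le\Gamma .
\end{equation}
Where $\Gamma\le2n^{\eta/4}$, every $|t_j|$ is at most $\lambda$. Since $|\mu_1|\le w$, we have $|\partial(\Lambda_1-1)|\le CwK\lambda$ there. Now
\[
F_{\hat\nu}=2(1-w)(\Lambda_1-1)-2w-(h_{\hat\nu}-1),
\]
and $|\partial\chi(n^{-\eta/4}\Gamma)|\le C$ by \eqref{eq:major}. Thus $|\partial F|\le wn^{\eta/4+o(1)}$, which proves (i).

For each fixed integer $k\ge1$, we have $\E\Gamma^k=(1+O(1/q))^K\le2$. So $\Pb(\Gamma>n^{\eta/4})$ is smaller than every fixed power of $1/n$. Also $\E F_{\hat\nu}^2\le C$, by \eqref{eq:major} and $\E\Lambda_1^2=e^{w^2\Delta^2}$. H\"older's inequality gives
\[
\E\bigl[(1+|t_j|)\,|F-F_{\hat\nu}|\bigr]\le n^{-3}.
\]
Each product $\prod_{j\in Z(f)}g(t_j)$ is the density of a Gaussian shifted by at most $1$ in each coordinate. Hence
\[
\E\bigl[(1+|t_j|)\,|F_{\hat\nu}-F_\nu|\bigr]\le\frac3M\norm{\hat\nu-\nu}_1\le3n^{-3}.
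\]
These two bounds give (ii), and they reduce (iii) to a calculation for $F_\nu$.

We have $\E h_\nu=1-\nu_0/M=1-2w$, so $\E F_\nu=0$. Since $(1-w)\mu_1=-w\mu_2$,
\[
\E[t_jF_\nu]=-2w\mu_2-\frac{\mu_2}M\Bigl(\nu\{f:j\in Z(f)\}-\nu_0-\frac1{q_j}\Bigr).
\]
The term $\mu_2\nu_0/M$ cancels $-2w\mu_2$. What remains is at most $e^{-N}$ in absolute value, by Lemma~\ref{lem:zeros}(iii).
\end{proof}

\section{Sampling the direction from its posterior}\label{app:posterior}

We use two standard results.

\emph{Bernstein's inequality} \cite[Theorem~2.8.1]{Ver}. A sum of at most $n$ independent centred variables of subexponential norm at most $\sigma$ exceeds $C\sigma(\sqrt{nx}+x)$ in absolute value with probability at most $2e^{-x}$.

\emph{Log-concave sampling} \cite{Dal}. Suppose $U:\R^D\to\R$ satisfies $\sigma I\preceq\nabla^2U\preceq3\sigma I$ everywhere. The Langevin algorithm, started from a Gaussian centred at the minimiser of $U$, samples the law proportional to $e^{-U}$ to total variation distance $\epsilon$, using a number of gradient evaluations polynomial in $D$ and $1/\epsilon$. Gradient descent finds the minimiser to the accuracy needed.

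\begin{lemma}[Exchanging the direction and the data]\label{lem:posterior}
Let $F$ be as in Lemma~\ref{lem:F}, let $I\subseteq[n]$, and put $D:=Kp_0$. Let $X_1',X_2'$ and $(X_i)_{i\in I}$ be independent standard Gaussian vectors in $\R^D$. There is a randomised polynomial-time algorithm that computes $u\in\mathbb S$ from these data and $\hat\nu$, with the following property. The joint law of $u$ and the data is within $o(1)$, in $\norm\cdot_1$, of the measure with density \eqref{eq:L} with respect to the product of the uniform and Gaussian measures. The bound is uniform in $I$ and $F$.
\end{lemma}

\begin{proof}
\emph{Step 1: the second moment.} Let $\bar\cL$ be the average of $\cL(u)$ over uniform $u\in\mathbb S$. By Lemma~\ref{lem:F}(iii), $\E\bar\cL=(1+\E F)^{|I|}=1+o(1)$.

Take independent uniform $u,u'\in\mathbb S$ and put $\rho_j:=\ip{u_j,u_j'}$. Given $u,u'$ and a standard Gaussian $x$, the vectors $t=t(u,x)$ and $t'=t(u',x)$ are standard Gaussian. The pairs $(t_j,t'_j)$ are independent, with correlations $\rho_j$. Let $\hat F_{\mathbf k}$ be the coefficients of $F$ in the orthonormal Hermite basis. Then
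\[
\E[(1+F(t))(1+F(t'))]=1+2\E F+\sum_{\mathbf k}\hat F_{\mathbf k}^2\prod_j\rho_j^{k_j}\le1+Cn^{-2}+\tau^2\sum_j\rho_j^2 .
\]
Here Lemma~\ref{lem:F}(iii) handles $|\mathbf k|\le1$. For $|\mathbf k|\ge2$ we used $\prod_j|\rho_j|^{k_j}\le\max_j\rho_j^2$ and $\E F^2\le\tau^2$. Moreover $\E[\Lambda_2(t)\Lambda_2(t')]=\exp(\mu_2^2\sum_j\rho_j)$. Therefore
\[
\E\bar\cL^2\le e^{C/n}\Bigl(\E\exp\bigl(2\mu_2^2\rho_1+n\tau^2\rho_1^2\bigr)\Bigr)^K .
\]
A coordinate of a uniform unit vector satisfies $\E e^{x\rho_1}\le e^{x^2/(2p_0)}$. With an independent $\xi\sim\cN(0,1)$, the inner expectation equals
\[
\E\exp\bigl((2\mu_2^2+\sqrt{2n}\,\tau\xi)\rho_1\bigr)\le\E\exp\frac{4+2n\tau^2\xi^2}{p_0}=e^{4/p_0}\Bigl(1-\frac{4n\tau^2}{p_0}\Bigr)^{-1/2}.
\]
By \eqref{eq:tau} and $K\le\lambda^2$, we get $\E\bar\cL^2\le1+o(1)$, and hence $\E|\bar\cL-1|\to0$.

An exact draw from the posterior $\cL(u)/\bar\cL$ gives a joint law at distance $\E|\bar\cL-1|$ from the required measure. It remains to approximate that draw.

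\emph{Step 2: derivatives of the log-likelihood.} Put $\psi:=\log(1+F)$. This function and its partial derivatives of order at most three are bounded by $C\tau$. For all $u\in\R^D$, define
\[
H(u):=\mu_2\ip{u,X_1'+X_2'}+\sum_{i\in I}\bigl(\psi(t(u,X_i))-\E\psi(t(u,X_i))\bigr).
\]
On $\mathbb S$ we have $\log\cL=H+h_0$, where the constant $h_0=|I|\,\E\psi-K\mu_2^2$ satisfies $|h_0|\le n\tau^2+K+1$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:hess}
\sup_{u\in\mathbb S}\bigl(|H(u)|+\norm{\nabla H(u)}_2+\norm{\nabla^2H(u)}_\op\bigr)\le p_0n^{-\eta/3}.
\end{equation}
The linear term contributes at most $CK\sqrt{p_0}$ with high probability.

For the sum, fix $u\in\mathbb S$ and a unit vector $v\in\R^D$. The first two derivatives of $\psi(t(u,x))$ in the direction $v$ are bounded by
\[
C\tau\sum_j|\ip{v_j,x_j}|\qquad\text{and}\qquad CK\tau\sum_j\ip{v_j,x_j}^2 .
\]
So the sum and its first two directional derivatives are sums of independent centred variables of subexponential norm at most $CK\tau$. Apply Bernstein's inequality with $x=CD\lambda$, and take a union bound over an $n^{-10}$-net of pairs $(u,v)$. On the net all three sums are at most
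\[
CK\tau\bigl(\sqrt{nD\lambda}+D\lambda\bigr)\le p_0n^{-\eta/2+o(1)},
\]
by \eqref{eq:tau}. With probability $1-o(1)$, every $\norm{X_i}_2$ is at most $n$. The three sums are then $n^5$-Lipschitz in $(u,v)$, by the bound on the third derivatives. This extends the estimate from the net and proves \eqref{eq:hess}.

\emph{Step 3: a log-concave extension.} For $y=(y_j)_j\in\R^D$, let $u(y):=(y_j/\norm{y_j}_2)_j$ and
\[
\zeta(y):=\prod_j\chi\bigl(\tfrac12\norm{y_j}_2^2\bigr)\,\chi\bigl(\tfrac12\norm{y_j}_2^{-2}\bigr),\qquad
U(y):=\frac{p_0}2\norm y_2^2-\zeta(y)\log\cL(u(y)).
\]
The cutoff $\zeta$ equals $1$ when all $\norm{y_j}_2^2$ lie in $[1/2,2]$. It vanishes unless they all lie in $(1/4,4)$, and the second term of $U$ is then read as zero.

On the support of $\zeta$, each map $y_j\mapsto y_j/\norm{y_j}_2$ has bounded first and second derivatives. Also $\norm{\nabla\zeta}_2+\norm{\nabla^2\zeta}_\op\le CK$. By \eqref{eq:hess}, the bound on $h_0$ and the chain rule, the Hessian of the second term of $U$ has norm at most $CK^2p_0n^{-\eta/3}\le p_0/2$. Thus
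\[
\tfrac12p_0I\preceq\nabla^2U\preceq\tfrac32p_0I\qquad\text{on }\R^D.
\]
The function $F$ is an explicit expression with $n^{o(1)}$ terms, so $\nabla U$ is computable in polynomial time. We sample $y$ from the law proportional to $e^{-U}$, to accuracy $1/n$, and return $u(y)$.

Let $\mathsf G:=\cN(0,I_D/p_0)$, under which $u(y)$ is uniform on $\mathbb S$. The law targeted by the sampler is the normalisation of $\cL^\zeta\,d\mathsf G$. The exact posterior is the image of the normalisation of $\cL\,d\mathsf G$. The two densities differ only where $\zeta<1$, and there by at most $1+\cL$. Their expected distance in $L^1(\mathsf G)$ is therefore at most
\[
3\,\mathsf G(\zeta<1)\le6Ke^{-p_0/C}=o(1).
\]
Since $\bar\cL\to1$ in probability, the distance between the normalised laws also tends to zero in probability. Together with Step 1, this proves the lemma.
\end{proof}

\section{Proofs of the main results}\label{app:main}

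\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The lists in one attempt contain at most $2qp$ numbers. All circuits have polynomial size, and $Q=n^{o(1)}$. So the running time is polynomial.

On a uniform challenge, the answer $(a,b)$ in each attempt is independent of the lists, by Lemma~\ref{lem:query}(i). Each block then reads an independently chosen entry of its own list. All $n+2$ points are therefore independent standard Gaussians.

Now take a real challenge and condition on $s$ and the key. Since $\nu$ has $n^{o(1)}$ atoms, $\E\norm{\hat\nu-\nu}_1\le n^{-7/2+o(1)}$. We may thus also condition on an outcome of step (1) for which Lemma~\ref{lem:F} applies. Give the label $1$ to every index in $I$.

Given $I$, apply Lemma~\ref{lem:posterior} to the hidden blocks of the points drawn in step (2). Their other coordinates are standard Gaussian and independent of everything the sampler uses. Given these points and $u$, the attempts are independent, with the law described in Lemma~\ref{lem:attempt}. Finally, replace $F$ by $F_\nu$ using Lemma~\ref{lem:F}(ii). The errors of order $n^{-3}$ per point add up to $o(1)$.

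Average the resulting measure over $I$. Under it, $u$ is uniform on $\mathbb S$. Given $u$, the points $X_1',X_2'$ and the pairs $(z_i^*,X_i)$ are independent. The first two points have density $\Lambda_2$. By \eqref{eq:Fnu}, each pair has sub-densities
\[
\tfrac12(1+F_\nu)+\tfrac12h_\nu=(1-w)\Lambda_1\ \text{ for label }1,\qquad \tfrac12\cdot2w\Lambda_2=w\Lambda_2\ \text{ for label }2 .
\]
This is the augmented sample with direction $u/\sqrt K$. The final orthogonal transformation makes the direction uniform on $S^{p-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Suppose an efficient test has advantage bounded away from zero along a sequence of $n$. Compose it with Algorithm~\ref{alg:reduction}. By Theorem~\ref{thm:reduction}, the composition distinguishes real from uniform challenges with the same advantage, up to $o(1)$. Its size is $\exp(O(\lambda^{1+c'}))$. This is at most $2^{N^\delta}$, by \eqref{eq:alpha} and $N\ge\lambda^{2-3\alpha}$. Fixing its coins to their best value contradicts Assumption~\ref{ass}.
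\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
It suffices to treat one column $\hat u$. Consider the test $|\ip{\hat u,X_1'}|>1$, and let $\Psi(x):=\Pb(|x+\xi|>1)$ for $\xi\sim\cN(0,1)$. The test accepts with probability $\Psi(0)$ on pure noise, and with probability $\E\Psi(\ip{\hat u,\theta_2^*})$ on the augmented sample.

The function $\Psi$ is strictly increasing in $|x|$, so Theorem~\ref{thm:detect} forces $\ip{\hat u,\theta_2^*}\to0$ in probability. The first claim follows because $\theta_2^*=(1-w)(\theta_2^*-\theta_1^*)$. The second follows from
\[
\norm{\hat u\hat u^\top-u^*u^{*\top}}_\op^2=1-\ip{\hat u,u^*}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Replace $X_1,X_2$ by $X_1',X_2'$, permute the $n$ points uniformly at random, and run the estimator. Let $y_i\in\{0,1\}$ indicate that the point with original index $i$ receives the estimated label $2$. Set
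\[
S:=(y_1-y_3)(y_2-y_4).
\]
On pure noise the $y_i$ are exchangeable, so $\E S=0$. Apply Theorem~\ref{thm:detect} to the test that accepts with probability $(1+S)/2$. It shows that $\E S\to0$ on the augmented sample.

On the augmented sample, the permuted label vector is exchangeable and contains $2+\mathrm{Bin}(n-2,w)$ rare labels. Since $m\to\infty$, this count is within total variation distance $o(1)$ of $\mathrm{Bin}(n,w)$. So the estimator's input, together with its true labels, is within $o(1)$ of the model of Definition~\ref{def:model}.

Let $\varphi_a$ be the fraction of the true cluster $B_a$ that receives the estimated label $2$. Condition on the permuted data, the true labels and the estimate. The original indices $1,2$ then occupy a uniform pair of distinct positions in $B_2$. The indices $3,4$ occupy a uniform pair of the remaining positions. As $n_2\to\infty$ and $n_2/n\to0$ in probability,
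\[
\E S=\E(\varphi_2-\varphi_1)^2+o(1).
\]
Thus $\varphi_2-\varphi_1\to0$ in probability. For either matching of the labels, the two cluster errors sum to $1\pm(\varphi_2-\varphi_1)$. Hence $\ell_\infty\ge(1-|\varphi_2-\varphi_1|)/2$.
\end{proof}

\section{Proofs for exhaustive search and classical PCA}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
In both cases $m\ge p\ge n^\eta$, so $m/2\le n_2\le2m\le n/2$ with probability $1-o(1)$. Add to $X$, and subtract from it, one independent standard Gaussian matrix. Given the centres and labels, this yields independent samples $X^+$ and $X^-$ with noise variance $2$.

Suppose $X^+$ provides a unit vector $\hat u$ with $|\ip{\hat u,u^*}|\ge1/2$. With high probability, each $\ip{\hat u,X_i^-}$ is within $3\sqrt{\log n}$ of its projected centre. The two projected centres are at least $\Delta/2$ apart. Cutting the sorted projections at their largest gap then recovers the clusters. It remains to construct $\hat u$.

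(i) For $J\subseteq[n]$ of size $m':=\lceil m/2\rceil$, let $v_J$ be the mean of $X^+$ over $J$ minus the overall mean. Its signal part is a multiple of $u^*$, of length at least $\Delta/2$ when $J\subseteq B_2$. By Gaussian concentration and a union bound, with high probability all the noise parts have length at most
\[
\sqrt{2/m'}\,\bigl(\sqrt p+2\sqrt{m'\log n}\bigr)\le\Delta/10 .
\]
The longest $v_J$ thus has length at least $2\Delta/5$, and its component orthogonal to $u^*$ has length at most $\Delta/10$. Take $\hat u$ to be its direction.

(ii) The centred version of $X^+$ is $X_c=\sigma u^*v^\top+E_c$, where $v$ is a unit vector and $\sigma^2=\Delta^2n_1n_2/n\ge\Delta^2m/4$. By \cite[Theorem~4.6.1]{Ver} and Gaussian concentration, with high probability
\[
\norm{X_cX_c^\top-2(n-1)I_p-\sigma^2u^*u^{*\top}}_\op\le C\bigl(\sqrt{np}+\sigma\sqrt p\bigr)\le\sigma^2/10 .
\]
The last inequality uses $m\ge\sqrt{np}\ge p$ and $\Delta\to\infty$. The leading eigenvector $\hat u$ of $X_cX_c^\top$ therefore satisfies $\ip{\hat u,u^*}^2\ge4/5$.
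\end{proof}

\end{document}
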